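# Sample Tau-Rho Equality and Local Limit Theorems for Kendall's Tau and Spearman's Rho

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sample of size $n$ from a copula, Kendall's tau and Spearman's rho move in steps of order $n^{-2}$ and $n^{-3}$. We study their joint law at this resolution, without smoothness assumptions. The law becomes locally flat if and only if the copula is not a finite shuffle of $M$. When the asymptotic covariance matrix is nonsingular, a joint Gaussian local limit theorem holds if and only if, in addition, the influence function is non-lattice. This covers every copula with full support except independence, for which we prove a non-Gaussian local limit theorem. As an application, the two sample coefficients coincide with probability asymptotic to an explicit constant times $\gcd(n+1,3)\,n^{-5/2}$. This holds for all copulas with full support and $\tau_C=\rho_C$, and for all factorizable copulas generated by piecewise linear monotonic surjections, except $M$ and $W$.

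## 1 Introduction: Samples with $\tau_n=\rho_n$

Kendall's tau and Spearman's rho have been compared for some eighty years, see, e.g., [5, 9, 14]. The set of possible pairs $(\tau_C,\rho_C)$ is now known [18]. Yanpaisan, Santiwipanont, Scherer and Sumetkijakan [20] recently found a large family on its diagonal: the factorizable copulas built from piecewise linear monotonic surjections (PLMS).

A statistician, however, sees the sample coefficients $\tau_n$ and $\rho_n$. This suggests a question: *How likely is it that $\tau_n=\rho_n$?* Behind it lies a more basic one: *For which copulas does the normal approximation give the probabilities of individual values of $(\tau_n,\rho_n)$?* Hoeffding's central limit theorem [9] holds for every copula, but it only resolves distances of order $n^{-1/2}$. Moreover, the copulas of [20] live on line segments, so an answer must not rely on a density.

Under independence, a local limit theorem for $\tau_n$ alone is classical [15]. The null distribution of $\rho_n$ is jagged in small samples [12], and recent anticoncentration results bound its atoms by $n^{-5/2+o(1)}$ [11]. Edgeworth expansions for U-statistics [2, 3] have errors of order about $1/n$, far larger than the probabilities sought here. Closest in method are the local theorems for subgraph counts [8, 17] and for edge counts in Ramsey graphs [13]. We know of no local limit theorem for the pair $(\tau_n,\rho_n)$, even under independence, or for either coefficient under a general copula.

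Section 2 fixes notation. Section 3 shows that the Gaussian local limit theorem has exactly two obstructions when the covariance is nonsingular, and then treats independence. Section 4 computes the probability of exact equality. Everything rests on one Fourier estimate, valid for all copulas other than finite shuffles of $M$, whose proof is in the Appendix.

## 2 Preliminaries and notation

Let $C$ be a copula and $\mu$ its probability measure on $[0,1]^2$. As usual, $\Pi$, $M$ and $W$ are the independence, comonotonicity and countermonotonicity copulas. We call $C$ a *shuffle* if $\mu$ is carried by one diagonal of each of **finitely many** squares whose projections on either axis partition $[0,1]$, see [14].

We write $\mathrm e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. The notation $A\ll B$ means $A=O(B)$, and $c$ is a positive constant that may change. Constants may depend on $C$.

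For $z=(u,v)$ and $z'=(u',v')$, put $\chi(z,z')=\mathbf 1_{u'<u}-\mathbf 1_{v'<v}$. Then $h=\chi^2$ indicates that a pair is discordant. With $\chi_{ij}=\chi(z_i,z_j)$, put
$$g(z_1,z_2,z_3)=\chi_{12}\chi_{13}+\chi_{21}\chi_{23}+\chi_{31}\chi_{32}.$$
Checking the six orderings shows that $g=1$ if at least two of the three pairs are discordant, and $g=0$ otherwise. Integrating out one point gives
$$\bar g(z,z'):=\int g(z,z',\cdot)\,d\mu=h(z,z')\big(|u-u'|+|v-v'|\big)+\int\chi(z,\cdot)\chi(z',\cdot)\,d\mu. \tag{2.1}$$

Let $Z_i=(U_i,V_i)$, $i\le n$, be independent with law $\mu$. The two ranks of $Z_i$ differ by $\sum_j\chi(Z_i,Z_j)$. Hence the number of discordant pairs, and half the sum of the squared rank differences, are
$$I_n=\sum_{i<j}h(Z_i,Z_j),\qquad S_n=I_n+\sum_{i<j<k}g(Z_i,Z_j,Z_k).$$
The sample coefficients are
$$T_n=(\tau_n,\rho_n)=\Big(1-\frac{4I_n}{n(n-1)},\ 1-\frac{12S_n}{n(n^2-1)}\Big).$$
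Let $\mathcal L_n$ be the set of values of this expression as $(I_n,S_n)$ ranges over $\mathbb Z^2$, and put $T_C=(\tau_C,\rho_C)$.

The (uncentered) *influence function* $\psi=(\psi_\tau,\psi_\rho)$ is
$$\begin{aligned}\psi_\tau(z)&=-4\int h(z,\cdot)\,d\mu=8C(u,v)-4u-4v,\\ \psi_\rho(z)&=-6\int\bar g(z,\cdot)\,d\mu=12\Big(uv-u-v+\int_0^1\big(C(u,t)+C(t,v)\big)\,dt\Big).\end{aligned}\tag{2.2}$$
It is continuous. Let $\Sigma$ be the covariance matrix of $\psi(Z_1)$, and put $\sigma^2(\omega)=\omega^\top\Sigma\omega$. A real random variable is *non-lattice* if it is not concentrated on a set $a+b\mathbb Z$. We call $\psi$ non-lattice if $\omega\cdot\psi(Z_1)$ is non-lattice for all $\omega\ne0$.

A function of independent variables is *canonical* if it has mean zero in each variable separately. Hoeffding's decomposition reads
$$nT_n=\text{const}+\sum_i\psi(Z_i)+R_n. \tag{2.3}$$
Here $R_n$ is a sum of canonical terms in one, two and three observations, of sizes $O(n^{-1})$, $O(n^{-1})$ and $O(n^{-2})$. By the limit theory of U-statistics [9, 16], $\sqrt n(T_n-T_C)$ converges in law to $\mathcal N(0,\Sigma)$. Also, $\omega\cdot R_n$ converges in law to a series $\sum_j\kappa_j(G_j^2-1)$ with independent standard normal $G_j$ and $\sum\kappa_j^2<\infty$.

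Finally, put $\phi_n(\omega)=\mathbb E\,\mathrm e(n\omega\cdot T_n)$. Its modulus is periodic under $\Lambda_n=\frac{n-1}4\mathbb Z\times\frac{n^2-1}{12}\mathbb Z$. Let $L$ be either $\mathbb R^2$ or a line spanned by an integer vector. Let $\Omega_n$ be the rectangle or interval centered at $0$ that is a fundamental domain of $L\cap\Lambda_n$ in $L$. For $L=\mathbb R^2$ we have $|\Omega_n|\sim n^3/48$ and
$$\mathbb P(T_n=y)=\frac1{|\Omega_n|}\int_{\Omega_n}\phi_n(\omega)\,\mathrm e(-n\omega\cdot y)\,d\omega,\qquad y\in\mathcal L_n. \tag{2.4}$$
For $L=\mathbb Rw$, the analogous integral gives the point probabilities of $w\cdot T_n$.

## 3 Local limit theorems

### 3.1 Shuffles and local flatness

We begin with a copula for which the sample coefficients cannot spread over the lattice.

**Example 1.** Let $V=U+\theta\bmod1$, where $0<\theta<1$. If $N$ observations have $U_i<1-\theta$, then $I_n=N(n-N)$ and $S_n=nI_n/2$. Thus $T_n$ stays on a line, and $I_n$ is even whenever $n$ is odd.

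One might expect similar defects for shuffles with infinitely many pieces, or for copulas with fractal support. The following estimate rules them out. Its proof is given in the Appendix.

**Theorem 2** (Fourier estimate). *Suppose that $C$ is not a shuffle. Let $L$ be as in Section 2, and let $r$ be the rank of the quadratic form $\sigma^2$ on $L$. Then*
$$\int_{\Omega_n}|\phi_n|\ll n^{-r/2}\qquad\text{and}\qquad\lim_{H\to\infty}\limsup_{n\to\infty}\ n^{r/2}\int_{\Omega_n\cap\{|\omega|>H\}}|\phi_n|=0 .$$

**Theorem 3** (Flatness). *For every copula $C$, the following are equivalent.*

1. *$C$ is not a shuffle.*
2. *For all integers $i_n=o(n)$ and $j_n=o(n^2)$, the total variation distance between $(I_n,S_n)$ and $(I_n+i_n,S_n+j_n)$ tends to $0$.*
3. *For every $q$, the pair $(I_n,S_n)$ is asymptotically uniform modulo $q$.*

*In this case $\max_y\mathbb P(T_n=y)$ has exact order $n^{-3-r/2}$, where $r=\operatorname{rank}\Sigma$.*

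*Proof.* (1)⇒(2). By (2.4) and Theorem 2, all point probabilities are $O(n^{-3-r/2})$. The shift multiplies $\phi_n$ by a unimodular factor that tends to $1$ locally uniformly. It therefore changes the point probabilities by $o(n^{-3-r/2})$, uniformly.

By (2.3), $T_n$ lies with probability at least $1-\delta$ in a rectangle with $r$ sides of length $O_\delta(n^{-1/2})$ and $2-r$ sides of length $O_\delta(n^{-1})$. This rectangle contains $O_\delta(n^{3+r/2})$ points of $\mathcal L_n$. Both (2) and the last assertion follow.

(2)⇒(3). Use the shifts $(1,0)$ and $(0,1)$.

(3)⇒(1). Let $C$ be a shuffle, and let $N_1,\dots,N_d$ count the observations on its pieces. Both $I_n$ and $S_n-I_n$ are polynomials in these counts. Their only linear terms come from $\binom{N_a}2$ and $\binom{N_a}3$, respectively, on decreasing pieces. These cancel in $2I_n+3(S_n-I_n)$. So $F=2(3S_n-I_n)$ is an integer polynomial without constant or linear terms.

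Fix a large prime $p$ and let $n$ run through multiples of $p^2$. Modulo $p^2$, the vector $(N_1,\dots,N_{d-1})$ is asymptotically uniform. Substituting $N_d=-\sum_{a<d}N_a$ turns $F$ into a polynomial $F_0$ with $F_0(0)=0$ and $\nabla F_0(0)=0$.

For a fixed system of polynomial equations over $\mathbb Z$ and all large $p$, every solution modulo $p$ lifts to $\mathbb Z_p$. This is a case of the Ax–Kochen transfer principle [1]. Apply it to $F_0=0$, $\nabla F_0=0$. Taylor's formula then shows that $F_0\equiv0\pmod{p^2}$ on each residue class modulo $p$ that solves this system, and there is at least one such class. On every other class, the values $0$ and $p$ modulo $p^2$ are equally frequent. Thus $F\equiv0$ has a larger limiting probability than $F\equiv p$, contrary to (3). ∎

### 3.2 Gaussian local limits

Bounded frequencies are handled by a short lemma.

**Lemma 4.** *Suppose that for each $\omega\in L$ the variable $\omega\cdot\psi(Z_1)$ is constant or non-lattice. For fixed $H$, uniformly over $\omega\in L$ with $|\omega|\le H$,*
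$$|\phi_n(\omega)|\ll\big(1+\sqrt n\,\sigma(\omega)\big)^{-3}.$$

*Proof.* Expansion at $0$ and compactness, modulo the null space of $\sigma$, give $|\mathbb E\,\mathrm e(\omega\cdot\psi)|\le\exp(-c\sigma^2(\omega))$ on this range. We may assume that $K=\sqrt n\,\sigma(\omega)$ is large. Apply Lemma 12 of the Appendix with $B=6$ and groups of $\lceil n/K\rceil$ observations. Take for $R$ the terms of $\omega\cdot R_n$ that involve a group. Then $\delta\ll K^{-1/2}$, and integration over one group gives a factor at most $e^{-cK}$. ∎

Let $\mathfrak n_\Sigma$ denote the centered normal density with covariance $\Sigma$.

**Theorem 5** (Gaussian local limit theorem).

*(a) Let $C$ be any copula with $\det\Sigma>0$. Then*
$$\sup_{y\in\mathcal L_n}\Big|\frac{n^4}{48}\,\mathbb P(T_n=y)-\mathfrak n_\Sigma\big(\sqrt n(y-T_C)\big)\Big|\to0$$
*if and only if $C$ is not a shuffle and $\psi$ is non-lattice.*

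*(b) Suppose that $C$ is not a shuffle, and let $w=(k,l)\in\mathbb Z^2$ have $\sigma(w)>0$. Put $\delta_n=4\gcd(k(n+1),3l)/(n^3-n)$. Then*
$$\sup_{y\in k+l+\delta_n\mathbb Z}\Big|\frac{\mathbb P(w\cdot T_n=y)}{\delta_n\sqrt n}-\mathfrak n_{\sigma^2(w)}\big(\sqrt n(y-w\cdot T_C)\big)\Big|\to0$$
*if and only if $w\cdot\psi(Z_1)$ is non-lattice.*

*Proof.* Take $L=\mathbb R^2$ in (a) and $L=\mathbb Rw$ in (b).

For sufficiency, center $T_n$ and substitute $\omega=x/\sqrt n$ in the inversion formula. The characteristic functions converge pointwise to the Gaussian one. Lemma 4 supplies an integrable majorant on $|\omega|\le H$, and Theorem 2 controls the rest as $H\to\infty$. So they converge in $L^1$, which gives uniform convergence of the rescaled probabilities.

Conversely, by Scheffé's lemma, the local limit theorem makes the law asymptotically invariant in total variation under lattice shifts of size $O(1/n)$. In (a), Theorem 3 then excludes shuffles. In both cases, a shift that changes $n\omega\cdot T_n$ by $\frac12+o(1)$ shows that $\phi_n(\omega)\to0$ for every fixed nonzero $\omega\in L$. But if $\omega\cdot\psi$ is concentrated on $a+\mathbb Z$, then (2.3) gives
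$$|\phi_n(\omega)|\to\prod_j(1+16\pi^2\kappa_j^2)^{-1/4}>0.\qquad∎$$

For the usual statistical models there is nothing to check.

**Corollary 6.** *If $C\ne\Pi$ has full support, then $\det\Sigma>0$ and the local limit theorems in Theorem 5 hold, for all $w\ne0$. For $\Pi$, the one in (b) holds unless $w$ is proportional to $(3,-2)$.*

*Proof.* If $\omega\cdot\psi$ is lattice, then it is constant on the square by continuity. Taking increments over rectangles in (2.2) shows that $8\omega_1\mu$ equals $-12\omega_2$ times Lebesgue measure. For $\omega\ne0$, this forces $C=\Pi$ and $\omega\parallel(3,-2)$. ∎

The lattice obstruction does occur outside the class of shuffles. For the uniform law on the diamond $|u-\frac12|+|v-\frac12|=\frac12$, the function $\psi_\tau$ equals $-2$ on the support, while $\psi_\rho$ is not constant there. An ordinal sum of two diamonds of different sizes therefore has $\det\Sigma>0$ and a two-valued $\psi_\tau$.

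### 3.3 Independence

Under $\Pi$, the combination $3\tau_n-2\rho_n$ fluctuates on the smaller scale $1/n$. Its weak limit is known [6, 7], but its point probabilities require Theorem 2. Put $\lambda_{jk}=6/(\pi^2jk)$ for $j,k\ge1$.

**Theorem 7** (Non-Gaussian local limit theorem). *Let $C=\Pi$. Uniformly in $y=(y_1,y_2)\in\mathcal L_n$,*
$$\mathbb P(T_n=y)=144\,n^{-7/2}\Big[\mathfrak p\big(\sqrt n\,y_2,\ n(3y_1-2y_2)\big)+o(1)\Big],$$
*where $\mathfrak p$ is the continuous probability density with characteristic function*
$$\int e^{i(sx_1+tx_2)}\mathfrak p(x)\,dx=\prod_{j,k\ge1}\frac1{1+\lambda_{jk}^2t^2}\exp\Big(-\frac{\lambda_{jk}^2s^2}{2(1+\lambda_{jk}^2t^2)}\Big).$$

*Proof.* Up to constants, $\psi_\rho=12(u-\frac12)(v-\frac12)=\frac32\psi_\tau$. For $0<|x|<1$, put
$$J(x)=\operatorname{sgn}x-2x=\frac2\pi\sum_{j\ge1}\frac{\sin2\pi jx}{j}.$$
By (2.1), the canonical part of $-12h+24\bar g$ is $6J(u-u')J(v-v')$. Hence
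$$n(3\tau_n-2\rho_n)=\frac6n\sum_{i<j}J(U_i-U_j)J(V_i-V_j)+o_{\mathbb P}(1).$$
Expand this kernel and $\psi_\rho$ in products of sines and cosines. Truncation in $L^2$ and the multivariate central limit theorem give
$$\big(\sqrt n\rho_n,\ n(3\tau_n-2\rho_n)\big)\Rightarrow\sum_{j,k}\lambda_{jk}\big(A_{jk},\ A_{jk}A'_{jk}-B_{jk}B'_{jk}\big).$$
The four arrays consist of independent standard normal variables, and $A_{jk}$ belongs to $2\sin(2\pi ju)\sin(2\pi kv)$. Gaussian integration yields the stated product.

Now substitute $\omega=(3t,\,s/\sqrt n-2t)$ in (2.4), so that $d\omega=3n^{-1/2}\,ds\,dt$. On $|\omega|\le H$, the variable $t$ is bounded and Lemma 4 gives the majorant $(1+|s|)^{-3}$. Theorem 2 with $r=1$ controls the rest. The characteristic functions thus converge in $L^1$, and inversion proves the claim. ∎

## 4 Exact equality of the sample coefficients

If $\tau_C\ne\rho_C$, the bounded differences inequality makes $\mathbb P(\tau_n=\rho_n)$ exponentially small. On the diagonal, Theorem 5(b) with $w=(1,-1)$ gives the answer.

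**Corollary 8.** *Suppose that $C$ is not a shuffle, $\tau_C=\rho_C$, and $(\psi_\rho-\psi_\tau)(Z_1)$ is non-lattice, with variance $\sigma_C^2$. Then*
$$\mathbb P(\tau_n=\rho_n)\sim\frac{4\gcd(n+1,3)}{\sigma_C\sqrt{2\pi}}\;n^{-5/2}. \tag{4.1}$$

By Corollary 6, this applies to every copula with full support and $\tau_C=\rho_C$. For $\Pi$ we have $\sigma_C=1/3$. So the number of permutations of $n$ objects with equal Kendall and Spearman coefficients is asymptotic to $12\gcd(n+1,3)\,n!/\sqrt{2\pi n^5}$.

We turn to the copulas of [20]. A PLMS $\alpha$ maps each interval of a finite partition of $[0,1]$ affinely onto $[0,1]$. Let $P_i$ be the length of the $i$th interval, with a minus sign if $\alpha$ decreases there. Let $m_i+\frac12$ be its midpoint, and put $\bar P=\sum|P_i|P_i$. Define $Q_j$, $m'_j$ and $\bar Q$ likewise for a PLMS $\beta$. The factorizable copula $C_{e,\alpha}*C_{\beta,e}$ is the law of
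$$(U,V)=\big(\tfrac12+m_i+P_iX,\ \tfrac12+m'_j+Q_jX\big).$$
Here $i$, $j$ and $X$ are independent, the indices have probabilities $|P_i|$ and $|Q_j|$, and $X$ is uniform on $[-\frac12,\frac12]$. It is proved in [20] that $\tau_C=\rho_C=\bar P\bar Q$.

**Theorem 9** (Sample equality for PLMS). *Formula (4.1) holds for every $C=C_{e,\alpha}*C_{\beta,e}$ other than $M$ and $W$. The constant $\sigma_C^2$ is the variance of*
$$4(m_i+P_iX)(m'_j+Q_jX)+\big(6P_i\bar Q+6Q_j\bar P-8P_iQ_j\big)\big(\tfrac14-X^2\big). \tag{4.2}$$

*Proof.* At least one of $\alpha,\beta$ has two or more pieces, so $C$ is not a shuffle. On the cell $(i,j)$, the difference $C-\Pi$ is $|P_iQ_j|$ times a rescaled copy of $M-\Pi$ or $W-\Pi$. On the support, this gives
$$C(u,v)=uv+P_iQ_j(\tfrac14-X^2),\qquad\int_0^1C(u,t)\,dt=\tfrac u2+\tfrac12P_i\bar Q(\tfrac14-X^2),$$
and symmetrically in $v$. By (2.2), the expression (4.2) is $\psi_\rho-\psi_\tau$ up to a constant.

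If it is lattice, it is constant in $X$ on every cell. Then, for all $i$ and $j$,
$$m_iQ_j+m'_jP_i=0,\qquad \bar P/P_i+\bar Q/Q_j=2.$$
By symmetry we may assume $\bar P\ne0$. The second equation makes $P_i$ constant, and then the first makes $m_i$ constant. So $\alpha$ has one piece and $m_1=0$. Hence every $m'_j$ vanishes, and $\beta$ has one piece too, a contradiction. Corollary 8 applies. ∎

For example, $V=2U\bmod1$ gives $\sigma_C^2=1/12$.

## 5 Conclusion and further research

We have established the following.

- The joint law of $(\tau_n,\rho_n)$ is asymptotically flat below the scale $1/n$ exactly when $C$ is not a finite shuffle of $M$.
- For nonsingular $\Sigma$, the only further obstruction to the Gaussian local limit theorem is a lattice influence function. Among copulas with full support, only $\Pi$ has a non-Gaussian local limit.
- Exact equality has probability of order $n^{-5/2}$ for the copulas of Corollary 8 and Theorem 9. It is asymptotically three times as likely when $3$ divides $n+1$.

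Our estimates are not uniform in $C$, and we obtain no rates of convergence. Two questions remain. *For a shuffle, which arithmetic factor corrects the Gaussian density?* And *does Theorem 3 extend to other rank statistics, such as Hoeffding's $D$?*

## 6 Appendix

The proof of Theorem 2 is a version of the circle method. We first find configurations on which $I_n$ and $S_n$ have diagonal quadratic and cubic parts. We then collect some bounds for exponential sums, and finally combine the two.

### 6.1 Frames

A finite set of points is *generic* if no two of them share a coordinate. A *dipole* is a signed measure $\delta_z-\delta_{z'}$, and functions are evaluated on dipoles multilinearly. A *frame of size $D$* consists of dipoles $x_a,y_a,w_a$, $a\le D$, on a generic set of $6D$ points, such that
$$h(x_a,y_b)=\pm\mathbf 1_{a=b},\qquad g(x_a,y_b,w_c)=\pm\mathbf 1_{a=b=c}.$$
A *run* of a generic set is a monotone subset whose points are consecutive both horizontally and vertically. If the set is partitioned into runs, the values of $h$ and $g$ at distinct points depend only on the runs containing them.

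The next lemma adapts the gridding argument of Huczynska and Vatter [10].

**Lemma 10.** *A generic set with no frame of size $D$ has a family of disjoint "exceptional" pairs with the following property. Every subset containing none of these pairs splits into $O(D^7)$ runs of its own, with an absolute implied constant.*

*Proof.* Call a rectangle *mixed* if $g$ takes both values on triples of the set inside it. Suppose that $16D^2$ mixed rectangles have pairwise disjoint projections on both axes. By the Erdős–Szekeres theorem, $4D$ of them form a monotone chain.

If the chain increases, choose triples with $g=1$ in $D$ of the rectangles, each ordered so that its first two points are discordant. Pair these $3D$ points with one point from each of the other $3D$ rectangles. Points in different rectangles are concordant, so this is a frame. For a decreasing chain, use $1-h$ and $1-g$. Thus no such rectangles exist.

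By Tardos's theorem [19], a finite family of rectangles with at most $\nu$ members having pairwise disjoint projections on both axes can be pierced by $2\nu$ axis-parallel lines. Apply this to the mixed bounding boxes of subsets, and replace each line by two close parallel lines avoiding the set. We obtain a grid of $O(D^2)$ lines with no mixed cell.

In a cell where $g$ is always $0$, the discordant pairs are disjoint. In any other cell, the concordant pairs are disjoint. Declare these pairs exceptional. A subset containing none of them is monotone in every cell.

Take two cells in one row. List their points in this subset from bottom to top, as a word in the letters $a$ and $b$. Suppose that it contains $D$ successive subsequences $b_1a_1b_2a_2b_3b_4$. In each of these windows, put
$$x=\delta_{a_1}-\delta_{a_2},\qquad y=\delta_{b_2}-\delta_{b_4},\qquad w=\delta_{b_1}-\delta_{b_3}.$$
The two points of a dipole relate in the same way to every point of another window. So all values of $h$ and $g$ involving different windows vanish.

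Within a window, only $b_2$ among the $b$'s distinguishes $a_1$ from $a_2$. Thus $h(x,y)=\pm1$ and $g(x,b_4,w)=0$. For $j\in\{1,3\}$, the value $g(x,b_2,b_j)$ is $\pm1$ if $h(a_1,b_j)\ne h(b_2,b_j)$, and is $0$ otherwise. This inequality holds for exactly one $j$, so $g(x,y,w)=\pm1$. We have found a frame, a contradiction.

Hence each such word changes letter $O(D)$ times, and the same holds for columns. There are $O(D^6)$ pairs of cells sharing a row or column. Cut the sequence in each cell between successive points that are not neighbors in both orders. Each cut accounts for a different letter change, and the resulting pieces are runs. ∎

**Lemma 11.** *Suppose that $C$ is not a shuffle, and let $D\ge1$.*

*(a) The support of $\mu$ contains a frame of size $D$.*

*(b) For every nonzero $\gamma\in\mathbb R^2$, there are dipoles $x_a,y_a$, $a\le D$, on a generic set of $4D$ support points, such that the matrix $\big((\gamma_1h+\gamma_2\bar g)(x_a,y_b)\big)_{a,b}$ is invertible.*

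*Proof.* Consider the continuous pseudometric
$$d(z,z')=\int|h(z,\cdot)-h(z',\cdot)|\,d\mu=|u-u'|+|v-v'|-2\mu([z,z']),$$
where $[z,z']$ is the rectangle spanned by the two points. It is the mass lying in exactly one of the two strips through that rectangle.

We claim that $d$ takes arbitrarily small positive values on pairs of support points. Otherwise, $d$ vanishes on the support inside each square of a sufficiently fine grid. In such a square, $h$ is almost everywhere independent of its first argument, and hence constant by symmetry. So $\mu$ is carried there by a monotone set. Its two endpoints have distance $0$, so the rectangle they span carries all the mass of both its strips. That rectangle is therefore a square with the mass on one diagonal. This makes $C$ a shuffle, and the claim follows.

(a) Suppose that there is no frame of size $D$. Apply Lemma 10 to a sample of size $N$. A random subsample of fixed size $k$ contains an exceptional pair with probability at most $k^2/N$. Letting $N\to\infty$, we see that samples of every size almost surely split into $O(D^7)$ runs.

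On the other hand, the claim gives arbitrarily many support points at mutually positive $d$-distances. A large sample contains points close to them, and further points distinguishing any two of those. So it needs arbitrarily many runs, a contradiction.

(b) For $\gamma_2=0$, use (a). Let $\gamma_2\ne0$ and $k=\gamma_1h+\gamma_2\bar g$. If the assertion fails, the kernel $k$ on dipoles has finite rank, because its $D\times D$ minors vanish almost everywhere. Integrating out the second point of each dipole shows that $k$ has finite rank on $L^2(\mu)$.

Its eigenfunctions with nonzero eigenvalue are bounded. They are also Lipschitz with respect to $d$, because $\int|k(z,\cdot)-k(z',\cdot)|\,d\mu\ll d(z,z')$. Consequently $|k(x,y)|\ll d(x)d(y)$ for almost all dipoles, where $d(x)$ is the distance between the points of $x$.

Let both $x$ and $y$ tend, through such dipoles, to $\delta_z-\delta_{z'}$, where $z,z'$ is a generic pair of support points. By (2.1),
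$$\bar g(x,y)\to\int\big(\chi(z,\cdot)-\chi(z',\cdot)\big)^2d\mu-2h(z,z')\big(|u-u'|+|v-v'|\big)=\pm d(z,z').$$
Since $h(x,y)$ is an integer, $\gamma_2d(z,z')$ lies within $O(d(z,z')^2)$ of $\gamma_1\mathbb Z$. This is impossible for small positive $d(z,z')$. ∎

### 6.2 Exponential sums

The tools here are standard in spirit. Taylor expansion of a degenerate remainder is used in [3, 17], and symmetrization combined with Hölder's inequality in [2].

**Lemma 12.** *Consider independent variables and $3B$ disjoint groups of them. Let $G$ be a real function of the variables. Let $R=\sum_Jr_J$, where $r_J$ is a canonical function of the variables in $J$ and $1\le|J|\le3$. Put $\delta^2=\sum_J\sup|r_J|^2$. Then*
$$|\mathbb E\,\mathrm e(G+R)|\ll_B\delta^B+\max_\Gamma\ \sup|\mathbb E_\Gamma\,\mathrm e(G)|,$$
*where $\mathbb E_\Gamma$ integrates over the group $\Gamma$ only.*

*Proof.* We may assume $\delta\le1$. Split $R$ according to the groups met by $J$. Every part has $L^p$ norm $O_p(\delta)$, by Burkholder's inequality applied successively to the largest index. Expand $\mathrm e(R)$ to order $B-1$, with error $O(\delta^B)$ in $L^1$. A product of fewer than $B$ parts misses some group, and we integrate over that group first. ∎

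For $N>0$, let $Y_N$ be the difference of two independent Poisson variables with mean $N/4$. Thus $\mathbb E\,\mathrm e(xY_N)=\exp(-N\sin^2\pi x)$. For a $k$-linear form $\mathcal B$ on $\mathbb R^D$, with $k\in\{2,3\}$, put
$$\mathcal W_N(\mathcal B)=\mathbb E\,\mathrm e\big(\mathcal B(Y^1,\dots,Y^k)\big),$$
where all coordinates are independent copies of $Y_N$. It depends only on the coefficients modulo $1$.

Integrating out one vector shows that this quantity is nonnegative and decreases with that vector's parameter $N$. Since $|\sin Qx|\le Q|\sin x|$ for positive integers $Q$, the same integration gives
$$\mathcal W_N(\mathcal B)\le\mathcal W_{N/Q^2}(Q\mathcal B). \tag{6.1}$$
Write $w^{(k)}_N(t)$ for the case $D=1$ with coefficient $t$. The event that the remaining variables all equal $1$ shows that
$$w_1^{(k)}(t)\le1-c\|t\|^2. \tag{6.2}$$

**Lemma 13.** *(a) If all singular values of a $D\times D$ matrix $\mathcal B$ have exact order $\eta$, then $\mathcal W_N(\mathcal B)\ll\big(\eta^{1/2}+(\eta N)^{-1}\big)^D$.*

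*(b) For $0<|t|\le1$, we have $w^{(3)}_N(t)\ll\big(|t|+(|t|N^{3/2})^{-1}\big)^{1/32}$.*

*Proof.* We use $\max_y\mathbb P(Y_N=y)\ll N^{-1/2}$, and $\sin^2\pi x\ge4x^2$ for $|x|\le\frac12$.

(a) Assume $\eta<1<\eta N$, and reduce $N$ to $\min(N,\eta^{-3/2})$. By the moment of order $2D$, the event $|\mathcal BY^2|>\frac12$ has probability $O(\eta^{D/2})$. Its complement contributes at most a constant times
$$N^{-D/2}\sum_{y\in\mathbb Z^D}e^{-cN\eta^2|y|^2}\ll(\eta N)^{-D}.$$

(b) Reduce $N$ to $\min(N,|t|^{-3/4})$, and assume $\Theta=|t|N^{3/2}\ge1$. Outside an event of probability $O(\Theta^{-1/4})$, we have $|tY^2Y^3|\le\frac12$ and $|Y^2|,|Y^3|\ge\sqrt N\,\Theta^{-1/4}$. There, integration over $Y^1$ gives at most $e^{-4\Theta}$. So $w^{(3)}_N(t)\ll\Theta^{-1/4}$. ∎

**Lemma 14.** *Let $F$ be a real multilinear polynomial of degree at most $k\in\{2,3\}$ in independent fair bits $\xi_j\in\{0,1\}$.*

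*(a) Take $k$ disjoint sets of bits, each divided into $N$ tuples of length $D$. Choosing one tuple from each set selects an array $\mathcal B$ of coefficients of degree $k$. Then $|\mathbb E\,\mathrm e(F)|^{2^k}\le\max_{\mathcal B}\mathcal W_N(\mathcal B)$.*

*(b) If $k=2$, the quadratic coefficients lie in $Q^{-1}\mathbb Z$, and the linear coefficients are $a_j$, then*
$$|\mathbb E\,\mathrm e(F)|\le\exp\Big(-cQ^{-2}\sum_j\|2Qa_j\|^2\Big).$$

*Proof.* (a) Fix all other bits and apply Cauchy–Schwarz once for each set. This leaves only the monomials meeting every set, with each bit replaced by the difference of two independent bits. Integration over the first set gives a product of factors $\cos^2\pi x\le\exp(-\sin^2\pi x)$. Hölder's inequality over its $N$ tuples replaces them by a single tuple with coordinates $Y_N$. Repeat for the other sets.

(b) Write $|\mathbb E\,\mathrm e(F)|^2=\mathbb E\,\mathrm e(F(\xi)-F(\xi'))$ with an independent copy $\xi'$. Condition on the set $J$ where $\xi$ and $\xi'$ differ, and on the bits outside $J$. As $\xi_j\xi_l-(1-\xi_j)(1-\xi_l)=\xi_j+\xi_l-1$, the phase is now affine, with coefficients in $2a_j+Q^{-1}\mathbb Z$. The conditional expectation has modulus at most $\prod_{j\in J}\exp(-cQ^{-2}\|2Qa_j\|^2)$. Average over $J$. ∎

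### 6.3 Proof of Theorem 2

Put $\varepsilon=10^{-3}$ and fix a sufficiently large integer $D$. Fix an $r$-dimensional subspace $L_0\subseteq L$ on which $\sigma^2$ is positive definite. *Negligible* means $O(n^{-A})$ for every $A$.

We have $|\phi_n(\omega)|=|\mathbb E\,\mathrm e(sI_n+tS_n)|$ at the point
$$(s,t)=\theta(\omega):=\Big(-\frac{4\omega_1}{n-1},\,-\frac{12\omega_2}{n^2-1}\Big)\in(\mathbb R/\mathbb Z)^2 .$$

**The double sample.** Take $2n$ independent points $Z_i^0,Z_i^1$ with law $\mu$, and independent fair bits $\xi_i$. Realize the sample as $Z_i=Z_i^{\xi_i}$, and put $\nu_i=\delta_{Z_i^1}-\delta_{Z_i^0}$. Let $f=f(s,t)$ be the conditional expectation of $\mathrm e(sI_n+tS_n)$ given all $Z_i^0,Z_i^1$.

Given these points, $I_n$ and $S_n$ are multilinear polynomials in the bits with integer coefficients. Their degrees are at most $2$ and $3$, and their top coefficients are $h(\nu_i,\nu_j)$ and $g(\nu_i,\nu_j,\nu_k)$. We also use the *centered expansion*, in the variables $\xi_i-\frac12$. In it, let $S_{ij}$ be the quadratic coefficients of $S_n$, and $\hat\psi_i$ the linear coefficients of $nT_n$.

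Choose the following finitely many dipoles on the support of $\mu$.

- **(A)** A frame of size $D$.
- **(B)** Systems as in Lemma 11(b), such that for every unit vector $\gamma$ one of their matrices has least singular value at least $c$. Finitely many suffice by compactness.
- **(C)** Dipoles $x$ such that $\max_x|\omega\cdot\psi(x)|\ge c|\omega|$ for $\omega\in L_0$.

To each chosen dipole, assign a *class* of at least $cn$ indices $i$ for which the points of $\nu_i$ lie in fixed small neighborhoods of its points. Different classes are to be disjoint. Such classes exist outside an event of negligible probability. By the bounded differences inequality, we may also assume that all the errors
$$S_{ij}/n-\bar g(\nu_i,\nu_j),\qquad\hat\psi_i-\psi(\nu_i)$$
are below a fixed tolerance. We discard the event where any of this fails.

Take the neighborhoods and the tolerance small enough. Then (A) holds exactly for any representatives of its classes. The lower bounds in (B) and (C) persist when $\bar g$ and $\psi$ are replaced by averages of $S_{ij}/n$ and $\hat\psi_i$ over indices from the corresponding classes.

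**Step 1: The cubic part.** Lemma 14(a) and (A) give $|f|^8\le w^{(3)}_{cn}(t)^D$. By (6.1) and Lemma 13(b), for every integer $1\le Q\le n^\varepsilon$,
$$|f|\ll\Big(\|Qt\|+\frac{n^{-3/2+3\varepsilon}}{\|Qt\|}\Big)^{D/256}.$$
Dirichlet's theorem provides a reduced fraction $b/q$ with $q\le n^\varepsilon$ and $|qt-b|\le n^{-\varepsilon}$. If $|qt-b|>n^{-5/4}$, the choice $Q=q$ gives $|f|\ll n^{-5}$. From now on, assume that
$$t=b/q+t',\qquad q\le n^\varepsilon,\qquad|t'|\le n^{-5/4}.$$
For $q\ge2$, choose $Q<q$ with $Qb\equiv1\pmod q$. This gives a bound that is trivial for $q=1$:
$$|f|\ll q^{-D/256}. \tag{6.3}$$

**Step 2: Removing the rational cubic terms.** Let $q\ge2$ and $D_n=\lceil n^{3\varepsilon}\rceil$. First suppose that the unordered set of $2n$ points contains a frame of size $D_n$. Given this set, the sample is a uniform $n$-subset.

Call a dipole of the frame *split* if exactly one of its points is sampled. Except with negligible probability, $x_a,y_a,w_a$ are all split for at least $D_n/10$ indices $a$. To see this, use independent thinning and condition on the size, which costs a factor $O(\sqrt n)$. Given which dipoles are split, and the status of all other points, the remaining choices are independent fair bits. Lemma 14(a) and (6.2) bound the conditional expectation by $\exp(-cD_n\|t\|^2)\le\exp(-cn^\varepsilon)$. This case therefore contributes negligibly to $\phi_n$, and we discard it.

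Otherwise apply Lemma 10, choosing the exceptional pairs as a function of the unordered set. The pairing $\{Z_i^0,Z_i^1\}$ is a uniform perfect matching. So the probability that it contains at least $k$ exceptional pairs is at most $1/k!$. We may thus assume that there are at most $\sqrt n$ such indices, and delete them from the classes.

Every remaining index is linked by exceptional pairs to at most two others. Selecting indices from the classes in turn, we retain $cn$ in each class, with no exceptional pair among all their points. These points form $O(n^{21\varepsilon})$ runs. Define the *type* of $i$ as the ordered pair of runs containing $Z_i^0$ and $Z_i^1$. Divide each class into *batches* of $\ell=16q^2$ indices of equal type. Only $O(n^{44\varepsilon})$ indices are left over.

The cube $\{0,1\}^\ell$ of a batch has a partition into at most $2^\ell/\sqrt\ell$ chains, each adding one coordinate at a time [4]. Cut each chain into stretches of $2q$ elements, and match elements $q$ steps apart within each stretch. At least half of the cube is matched.

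To *reveal* a batch means to condition on the matched pair containing its bit vector, or on the vector itself if it is unmatched. Independently of other batches, a batch is *live* (matched) with probability at least $\frac12$. A live batch retains one fair bit, which is the common value of $q$ of its original bits.

After revealing, $I_n$ and $S_n$ are still multilinear polynomials with integer coefficients in the live bits. Every cubic coefficient of $S_n$ is divisible by $q^3$, since $g(\nu_i,\nu_j,\nu_k)$ depends only on the types. Hence
$$(b/q)S_n\ \text{ is, modulo 1, a quadratic polynomial in the live bits, with coefficients in }q^{-1}\mathbb Z. \tag{6.4}$$
For $q=1$ we discard nothing, and treat single indices as live batches. Then (6.4) is trivial. All bounds on $f$ below hold on the event that has not been discarded.

**Step 3: The quadratic part.** For an integer $1\le Q\le n^{4\varepsilon}$, put $\eta=\max(\|Qs\|,Qn|t'|)$. We claim that
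$$|f|\ll\Big((q^3\eta)^{1/2}+\frac{qQ^2}{n\eta}+n^{-1/4}\Big)^{D/4}. \tag{6.5}$$

Put $m=\min(cn,\,n^{-5/8}/|t'|)$, so that $m\gg n^{5/8}$. Form $3D$ disjoint groups, each containing about $m$ indices from every class, in whole batches. Let $R$ consist of the cubic terms in the centered expansion of $t'S_n$ that have at least two indices in the union of the groups. In Lemma 12, with $B=D$, we have $\delta\ll|t'|m\sqrt n\ll n^{-1/8}$. It remains to integrate $\mathrm e(G)$ over one group, where $G=sI_n+tS_n-R$.

Reveal the batches of that group. Except with negligible probability, each class has at least $N=cm/q^2$ live bits. By (6.4), $G$ is quadratic modulo $1$. Modulo $q^{-1}\mathbb Z$, the coefficient of a product of two live bits is
$$\sum_{i,j}\big(s\,h(\nu_i,\nu_j)+t'S_{ij}\big),$$
summed over their $q^2$ pairs of indices.

Multiply the coefficients by $qQ$ and reduce modulo $1$. Choose the system in (B) belonging to the direction of $(\pm\|Qs\|,Qnt')$, where $\pm\|Qs\|\equiv Qs$. Every resulting array in Lemma 14(a) then has singular values of exact order $q^3\eta$. By (6.1) and Lemma 13(a), the conditional expectation is
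$$\ll\Big((q^3\eta)^{1/2}+\frac{qQ^2}{m\eta}\Big)^{D/4}.$$
If $m=n^{-5/8}/|t'|$, then $m\eta\ge n^{3/8}$. This proves (6.5).

By Dirichlet's theorem, choose a reduced fraction $a/p$ with $p\le n^{4\varepsilon}$ and $|ps-a|\le n^{-4\varepsilon}$. Write
$$(s,t)=(a/p,\,b/q)+\theta(\omega). \tag{6.6}$$
With $Q=p$, the number $\eta$ has exact order $p|\omega|/n$ and is at most $n^{-4\varepsilon}$. So
$$|f|\ll\big(n^{-\varepsilon/2}+pq/|\omega|\big)^{D/4}. \tag{6.7}$$

For $p\le n^{4\varepsilon}$ and $q\le n^\varepsilon$, call the set of points (6.6) with $|\omega|\le n^{6\varepsilon}$ the *major arc* with center $(a/p,b/q)$. Step 1 and (6.7) show that $|\phi_n|\ll n^{-5}$ outside the major arcs.

On a major arc with $p\ge2$, we can also choose $Q<p$ with $Qa\equiv1\pmod p$. Then $\eta$ has exact order $1/p$, and (6.5) gives
$$|f|\ll(q^3/p)^{D/8}. \tag{6.8}$$
For $p=1$ this is trivial.

Define the *height* $H=pq(1+|\omega|)$, so that $H\ll n^{11\varepsilon}$. If $q\ge H^{1/11}$, use (6.3). If not, but $p\ge H^{4/11}$, use (6.8). In the remaining case $1+|\omega|\ge H^{6/11}$, and we use (6.7). For $D$ large enough, this yields on all major arcs
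$$|f|\ll H^{-20}. \tag{6.9}$$

**Step 4: The linear part.** Fix a center, and a unit square $\square$ in the $\omega$-plane of its arc, intersected with that arc. Let $H$ be the largest height on $\square$. We claim that, for every translate $L'$ of $L$,
$$\int_{\square\cap L'}|f|^{1/2}\ll H^6n^{-r/2}. \tag{6.10}$$
This is trivial for $r=0$. Otherwise, by Fubini's theorem, it suffices to treat a translate $L_0'$ of $L_0$.

For $1\le K\le n^{1/10}$, form $60$ groups, each with about $m=cn/(HK)^2$ indices from every class, in whole batches. Let $R$ consist of the quadratic and cubic terms in the centered expansion of $n\omega\cdot T_n$ that meet a group. Their coefficients are $O(H/n)$ and $O(H/n^2)$, so $\delta\ll1/K$.

As a function of one group $\Gamma$, the remaining phase is, up to a constant,
$$G=\frac ap I_n+\frac bq S_n+\sum_{i\in\Gamma}(\omega\cdot\hat\psi_i)\,\xi_i .$$
Reveal the batches of $\Gamma$. For a live batch $j$, let $\tilde\psi_j$ be the sum of $\hat\psi_i$ over its $q$ active indices. For other batches put $\tilde\psi_j=0$. Apply (6.4) and Lemma 14(b) with $Q=pq$, and average over the independently revealed batches. This gives
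$$|\mathbb E_\Gamma\,\mathrm e(G)|\le e^{-c\lambda_\Gamma(\omega)^2},\qquad\lambda_\Gamma(\omega)^2=Q^{-2}\sum_j\mathbb E\,\|2Q\,\omega\cdot\tilde\psi_j\|^2 ,$$
where the last expectation is over the revealing only. By Lemma 12 with $B=20$, we have $|f|\ll K^{-20}$ outside the set $E_K=\{\min_\Gamma\lambda_\Gamma\le K\}$.

Each $\lambda_\Gamma$ is even and subadditive. If $\omega\in L_0$ and $|\omega|\le cH^{-2}$, then $|2Q\omega\cdot\tilde\psi_j|\le\frac12$, and (C) gives $\lambda_\Gamma(\omega)\ge c\sqrt m\,|\omega|$. Cover $\square\cap L_0'$ by $O(H^{2r})$ pieces of diameter $cH^{-2}$. Within each piece, the set $\{\lambda_\Gamma\le K\}$ has diameter $O(K/\sqrt m)=O(HK^2/\sqrt n)$.

Thus $E_K\cap\square\cap L_0'$ has measure $O(H^6K^4n^{-r/2})$. Summing over dyadic $K$ gives
$$\int_{\square\cap L_0'}|f|^{1/2}\ll n^{-1}+H^6n^{-r/2}\sum_KK^{-6},$$
which proves (6.10).

**Step 5: Nonzero centers.** For a fixed nonzero center and a fixed square, $\sup_\square|f|\to0$ in probability.

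Indeed, for every fixed $D'$, the dipoles $\nu_i$ include a frame of size $D'$ with probability tending to $1$, by Lemma 11(a). If $q\ge2$, Lemma 14(a) and (6.2) give $|f|^8\le(1-c/q^2)^{D'}$. If $q=1$, then $p\ge2$, and we may take $t=O(n^{-2})$. On the finitely many bits of the frame, $tS_n$ is then affine up to $O(1/n)$. The quadratic case of the same bounds gives $|f|\le(1-c/p^2)^{D'/4}+o(1)$. Let $D'\to\infty$.

**Step 6: Summation.** Since $|\Omega_n|\ll n^3$, the frequencies outside the major arcs contribute $O(n^{-2})=o(n^{-r/2})$. The discarded events contribute negligibly.

If $L$ is a line, $L+\Lambda_n$ consists of parallel lines at mutual distances at least $cn$. So each major arc meets the domain of integration in at most one translate of $L$.

By (6.10), the contribution of one center and one square to $n^{r/2}\int|\phi_n|$ is at most a constant times
$$H^6\,\mathbb E\Big[\sup_\square|f|^{1/2};\ \text{not discarded}\Big].$$
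By (6.9), this is $O(H^{-4})$. There are at most $pq$ centers with denominators $p$ and $q$, so $H^{-4}$ is summable over all centers and squares. This proves the first assertion of Theorem 2.

By Step 5 and dominated convergence, the total contribution of the nonzero centers tends to $0$. For the center $0$, the squares far from the origin contribute only the tail of a convergent series. This proves the second assertion. ∎
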